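\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}

\title{Zero Constraint Violation for Constrained Reinforcement Learning:\\ A Short Proof without Strong Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent must often collect reward while respecting safety requirements, a task modeled by a constrained Markov decision process (CMDP). Bai, Bedi, Agarwal, Koppel and Aggarwal showed that their conservative stochastic primal-dual algorithm (CSPDA) needs $\tilde{\mathcal O}(1/\epsilon^2)$ samples to return a policy that, in expectation, is $\epsilon$-optimal and violates no constraint. Their proof bounds the optimal multipliers of a linear program, applies a sensitivity theorem, and then transfers the result from occupancy measures to policies. We prove the same theorem, for the same algorithm and parameters, with none of these three steps. The output policy is used twice, once to bound the value that the algorithm attains and once to bound the value that it could have attained. The difference between the two bounds is a multiple of the policy's constraint violation. The only other ingredient is a standard regret calculation, which we give in full.
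\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent learns how to act from sampled transitions of an unknown environment. Many tasks also impose limits, for example on power, delay or risk. The constrained Markov decision process (CMDP) expresses them as inequalities on additional value functions \citep{altman}. With known transitions, a CMDP is a linear program (LP) over occupancy measures. With sampled transitions, the LP can only be solved approximately, and an approximate solution may break the constraints.

\citet{bai} overcame this by tightening each constraint by a margin $\kappa$ and running a stochastic primal-dual method, called CSPDA, on the tightened LP. Their main result (their Theorem~3) gives an $\epsilon$-optimal policy with zero constraint violation, both in expectation, from $\tilde{\mathcal O}(1/\epsilon^2)$ samples. The algorithm is short, but its analysis passes through strong duality, the KKT conditions, subgradients of the perturbed optimal value, and a perturbation bound for occupancy measures (see Table~\ref{tab} in Appendix~\ref{app:compare}). This raises the question: ``\emph{Can the constraint violation of the output policy be read directly from the Lagrangian, with no reference to optimal multipliers?}''

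We show that it can. The contributions are as follows.
\begin{itemize}
\item We prove two elementary inequalities (Lemma~\ref{lem}), one from the Bellman equation and one from a convex combination. Applying both to the output policy and subtracting bounds its violation. Applying the second to the optimal policy instead bounds the loss in reward.
\item Together with a regret calculation, this gives a self-contained proof of the zero-violation theorem (Theorem~\ref{thm:main}). It uses no duality or minimax theorem, and it never estimates the distance between the output and a true occupancy measure.
\item The passage from the Lagrangian to the policy holds on every sample path. We therefore obtain slightly more than the original statement: the \emph{smallest} constraint value has positive expectation, and the policy is feasible with probability at least $3/4$.
\end{itemize}

\section{Related work}

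\textbf{Unconstrained RL}. Randomized primal-dual methods for the LP of an MDP were developed by \citet{wang} and studied further by \citet{jin} and \citet{zhang}. \citet{cheng} observed that the Lagrangian, evaluated at the value function of the induced policy, equals the return of that policy. Lemma~\ref{lem}(a) is their idea, applied to a penalized reward. \citet{neu} extended it to comparators that change over time.

\noindent\textbf{Model-based Constrained RL}. \citet{vaswani} obtained near-optimal sample complexity under strict feasibility by solving an empirical CMDP. Our aim is to simplify the analysis of CSPDA, and we do not claim a new rate.

\noindent\textbf{Model-free Constrained RL}. The algorithm, its parameters and the main theorem studied here are due to \citet{bai}, who later treated concave utilities \citep{bai2}. \citet{chen} gave a related offline algorithm with high-probability guarantees, with dual domains chosen to contain the optimal multipliers. Closest to our argument is that of \citet{hong}, who use value-function comparators for constrained linear MDPs. They then bound the violation through strong duality and an optimal multiplier, as do \citet{ding} for policy gradient methods. Lemma~\ref{lem}(b) makes that step unnecessary.

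\noindent\textbf{Online and Constrained Convex Optimization}. Tightened constraints were used by \citet{mahdavi} and \citet{akhtar}. Repairing an infeasible point by mixing it with a Slater point is a classical device for exact penalties and error bounds \citep{zangwill,robinson}. \citet[Lemma~3]{bai} apply it to the optimal policy to find the cost of tightening. Our observation is that the same mixture, applied to the \emph{output} policy and paired with the comparator of \citet{cheng}, replaces the rest of their argument after the regret bound. The regret bound itself is the usual analysis of exponential weights \citep{auer} and projected gradient descent \citep{zinkevich}.

\section{Problem Formulation}

A CMDP has finite state and action sets $\cS$ and $\cA$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. It also has a reward $r:\cS\times\cA\to[0,1]$ and $I\ge1$ constraint functions $g^i:\cS\times\cA\to[-1,1]$. Let $N=|\cS||\cA|\ge2$, and let $\Lambda$ be the probability simplex on $\cS\times\cA$. We write $e_j$ for a coordinate vector and $\|\cdot\|$ for the Euclidean norm. For $v\in\mathbb R^{\cS}$, the symbol $\gamma Pv-v$ denotes the function $(s,a)\mapsto\gamma\sum_{s'}P(s'|s,a)v(s')-v(s)$.

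For a stationary policy $\pi$ and a function $f$ on $\cS\times\cA$, define
\[
v_f^\pi(s)=\E^\pi\Big[\sum\nolimits_{k\ge0}\gamma^kf(s_k,a_k)\,\Big|\,s_0=s\Big],\qquad J_f(\pi)=(1-\gamma)\ip{\rho}{v_f^\pi}.
\]
Then $\|v_f^\pi\|_\infty\le\|f\|_\infty/(1-\gamma)$, and conditioning on the first step gives the Bellman equation
\begin{equation}\label{bellman}
\sum\nolimits_a\pi(a|s)\,\big(f+\gamma Pv_f^\pi-v_f^\pi\big)(s,a)=0\qquad\forall s\in\cS.
\end{equation}
Let $\pi^*$ be a solution of the problem
\begin{equation}\label{problem}
\max_\pi\ J_r(\pi)\qquad\text{s.t.}\qquad J_{g^i}(\pi)\ge0\quad\forall i\in[I].
\end{equation}

The occupancy measure of $\pi$ is $\lambda^\pi(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^\pi(s_k=s,a_k=a)$, where $s_0\sim\rho$. The flow residual of a vector $\lambda$ is
\[
b(\lambda)=(1-\gamma)\rho+\sum\nolimits_{s,a}\lambda(s,a)\big(\gamma P(\cdot|s,a)-e_s\big)\in\mathbb R^{\cS}.
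\]
We have
\begin{equation}\label{occ}
\lambda^\pi\in\Lambda,\qquad \ip{\lambda^\pi}{f}=J_f(\pi),\qquad b(\lambda^\pi)=0,
\end{equation}
the last because the sum over $k$ telescopes. In the other direction, each $\lambda\in\Lambda$ induces the policy $\pi_\lambda(a|s)=\lambda(s,a)/\sum_{a'}\lambda(s,a')$, chosen arbitrarily at states of zero mass.

\section{Algorithm Development}

We recall the construction of \citet{bai}. Fix a margin $\kappa\ge0$. Attach multipliers $u\in\mathbb R^I_{\ge0}$ to the tightened constraints $\ip{\lambda}{g^i}\ge\kappa$, and $v\in\mathbb R^{\cS}$ to the equation $b(\lambda)=0$. With $w=(u,v)$, the Lagrangian can be grouped in two ways:
\begin{align}
\cL(\lambda,w)&=\ip{\lambda}{r}+\sum\nolimits_iu_i\big(\ip{\lambda}{g^i}-\kappa\big)+\ip{b(\lambda)}{v}\label{L1}\\
&=(1-\gamma)\ip{\rho}{v}-\kappa\sum\nolimits_iu_i+\Big\langle\lambda,\ r+\sum\nolimits_iu_ig^i+\gamma Pv-v\Big\rangle.\label{L2}
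\end{align}
Algorithm~\ref{alg} ascends in $\lambda$ and descends in $w$, drawing one transition from a generative model per round. We have written the KL-proximal step of \citet{bai} in closed form and merged their two Euclidean projections into one. In their notation, $\ell_t=-\hat\nabla_\lambda\cL$ and $h_t=(\hat\nabla_u\cL,\hat\nabla_v\cL)$.

\begin{algorithm}[ht]
\caption{CSPDA \citep{bai}}\label{alg}
\textbf{Input}: sample size $T$, margin $\kappa$, constant $\delta\in(0,\frac12)$, and $\cW,M,\alpha,\beta$ from \eqref{sets}--\eqref{steps}.\\
\textbf{Output}: $\bar\lambda=\frac1T\sum_{t=1}^T\lambda^t$ and the policy $\bar\pi=\pi_{\bar\lambda}$.
\begin{algorithmic}[1]
\STATE Set $\lambda^1=\one/N$ and choose any $w^1=(u^1,v^1)\in\cW$.
\FOR{$t=1,\dots,T$}
\STATE Set $\zeta^t=(1-\delta)\lambda^t+\delta\one/N$.
\STATE Draw $x_t=(s_t,a_t)\sim\zeta^t$, $s_t'\sim P(\cdot|x_t)$ and $s_t^0\sim\rho$.
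\STATE With $Z_t=r(x_t)+\sum_iu_i^tg^i(x_t)+\gamma v^t(s_t')-v^t(s_t)$ and $\omega_t=\lambda^t(x_t)/\zeta^t(x_t)$, form
\[
\ell_t=\frac{M-Z_t}{\zeta^t(x_t)}\,e_{x_t},\qquad
h_t=\Big(\big(\omega_tg^i(x_t)-\kappa\big)_{i\in[I]},\ (1-\gamma)e_{s_t^0}+\omega_t(\gamma e_{s_t'}-e_{s_t})\Big).
\]
\STATE Set $w^{t+1}=\Pi_{\cW}(w^t-\alpha h_t)$ and $\lambda^{t+1}(x)=\lambda^t(x)\exp(-\beta\ell_t(x))/\ip{\lambda^t}{\exp(-\beta\ell_t)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We first bound the expected gap of $\bar\lambda$. We then show that the gap of any $\lambda$ controls the reward and the violation of $\pi_\lambda$. The main theorem follows from the choice of $\kappa$. The only assumption is that of \citet{bai}.

\begin{assumption}[Strict feasibility]\label{slater}
There are $\varphi>0$ and $\hat\lambda\ge0$ with $b(\hat\lambda)=0$ and $\ip{\hat\lambda}{g^i}\ge\varphi$ for all $i\in[I]$.
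\end{assumption}

Summing the coordinates of $b(\hat\lambda)=0$ shows that $\hat\lambda\in\Lambda$, and hence $\varphi\le1$. Put $H=\frac1{(1-\gamma)\varphi}$. Throughout, Assumption~\ref{slater} is in force and the parameters are the original ones:\footnote{The condition $u\ge0$ is part of the saddle point problem of \citet{bai}, although they do not repeat it when defining the projection set.}
\begin{gather}
\cW=\Big\{(u,v):u\ge0,\ \|u\|_1\le\frac4\varphi,\ \|v\|_\infty\le B\Big\},\qquad B=\frac{2+4/\varphi}{1-\gamma},\label{sets}\\
M=\frac4\varphi+2B,\qquad \alpha=H\sqrt{\frac{|\cS|}{TI}},\qquad\beta=\frac1H\sqrt{\frac{\log N}{TN}}.\label{steps}
\end{gather}

\subsection{Convergence Analysis for Duality Gap}\label{sec:gap}

We need only the primal side of the duality gap. Define
\[
F(\lambda)=\min_{w\in\cW}\cL(\lambda,w),\qquad F^*=\max_{\lambda\in\Lambda}F(\lambda),\qquad\Gap(\lambda)=F^*-F(\lambda).
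\]
Both extrema are attained by compactness. Fix any constant $c\ge1250$.

\begin{theorem}\label{thm:gap}
For every $T\ge1$ and $\kappa\in[0,1]$, the output of Algorithm~\ref{alg} satisfies
\[
\E\Gap(\bar\lambda)\le\eta:=\frac{c}{(1-\gamma)\varphi}\sqrt{\frac{IN\log N}{T}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:gap}, adds the regret bounds of the two updates.

\subsection{Objective and Constraint Violation}\label{sec:viol}

This subsection is deterministic and does not involve the iterates. Let
\[
d(\pi)=\max\big\{0,\ \kappa-\min\nolimits_iJ_{g^i}(\pi)\big\}
\]
be the amount by which $\pi$ misses the tightened constraints.

\begin{lemma}[Two comparisons]\label{lem}
Let $0\le\kappa\le\varphi/2$. For every $\lambda\in\Lambda$ and every policy $\pi$,
\[
\text{\rm(a)}\quad F(\lambda)\le J_r(\pi_\lambda)-\frac4\varphi\,d(\pi_\lambda),
\qquad\qquad
\text{\rm(b)}\quad F^*\ge J_r(\pi)-\frac{d(\pi)}{\varphi-\kappa+d(\pi)}.
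\]
\end{lemma}

In words, the Lagrangian charges $4/\varphi$ for each unit of violation, while repairing that unit costs at most $2/\varphi$. The difference must appear in the gap, which gives the next theorem.

\begin{theorem}\label{thm:det}
Let $0\le\kappa\le\varphi/2$. For every $\lambda\in\Lambda$,
\[
d(\pi_\lambda)\le\frac\varphi2\Gap(\lambda),\qquad J_r(\pi^*)-J_r(\pi_\lambda)\le\frac\kappa\varphi+\Gap(\lambda).
\]
\end{theorem}

Lemma~\ref{lem} and Theorem~\ref{thm:det} are proved in Appendix~\ref{app:viol}.

\subsection{Convergence Analysis in Policy Space}\label{sec:policy}

It remains to choose a margin that exceeds the expected value of $d(\bar\pi)$.

\begin{theorem}[Zero-Violation]\label{thm:main}
Let $0<\epsilon<1$, and run Algorithm~\ref{alg} with
\[
T\ge\max\Big\{16,\frac9{\epsilon^2}\Big\}\,c^2\,\frac{I|\cS||\cA|\log(|\cS||\cA|)}{(1-\gamma)^2\varphi^2},\qquad
\kappa=\frac{2c}{1-\gamma}\sqrt{\frac{I|\cS||\cA|\log(|\cS||\cA|)}{T}}.
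\]
Then
\[
J_r(\pi^*)-\E[J_r(\bar\pi)]\le\epsilon\qquad\text{and}\qquad\E[J_{g^i}(\bar\pi)]\ge0\quad\forall i\in[I].
\]
Moreover, $\E[\min_iJ_{g^i}(\bar\pi)]\ge3\kappa/4$, and $\bar\pi$ is feasible for \eqref{problem} with probability at least $3/4$.
\end{theorem}

The proof is in Appendix~\ref{app:policy}. The two displayed conclusions are Theorem~3 of \citet{bai}, with $c$ as their $\tilde c_1$. They print the factor in the sample size as $\max\{16,4\varphi^2,1/\epsilon^2\}$, where the middle term is redundant because $\varphi\le1$. Under that condition they derive a loss of $4\epsilon$, and they finish by rescaling $\epsilon$ to $\epsilon/4$. Under the same condition our proof gives $3\epsilon$, and the factor $9$ above is the corresponding rescaling.

Their result for the untightened problem follows in the same way.

\begin{corollary}[Non Zero-Violation Case]\label{cor}
Let $\epsilon>0$, $\kappa=0$ and $T\ge c^2\frac{IN\log N}{(1-\gamma)^2\varphi^2\epsilon^2}$. Then $J_r(\pi^*)-\E[J_r(\bar\pi)]\le\epsilon$ and $\E[\min_iJ_{g^i}(\bar\pi)]\ge-\varphi\epsilon/2\ge-\epsilon$.
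\end{corollary}

\section{Conclusion}

The zero-violation guarantee of CSPDA follows from a regret bound, the Bellman equation of the output policy, and one convex combination. The proof never asks whether the dual domain contains an optimal multiplier. It asks only that the domain contain the value functions of the penalized rewards, with a penalty larger than the cost of repair. Since Theorem~\ref{thm:det} is deterministic, any other method that makes the same gap small, in expectation or with high probability, inherits the corresponding guarantee for its policy.

\appendix
\section*{Supplementary Material}

\section{Comparison with the Original Proof}\label{app:compare}

Table~\ref{tab} lists the steps of the original proof and what becomes of each. None of the results in its left column is assumed below.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.54\textwidth}|p{0.38\textwidth}|}
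\hline
Step in \citet{bai} & In this proof\\
\hline\hline
Bounds on the optimal $u$ and $v$, by strong duality and the KKT conditions (Lemma~1) & Not needed\\
\hline
Regret of the two updates (Lemmas~2, 4, 5 and Theorem~1) & Kept, as Theorem~\ref{thm:gap}\\
\hline
Cited martingale bound for a random comparator (Lemma~6) & Cauchy--Schwarz\\
\hline
Cost of tightening (Lemma~3) & Lemma~\ref{lem}(b), for any policy\\
\hline
Subgradients of the perturbed optimal value, and the sensitivity theorem (Lemma~7 and Theorem~4) & Not needed\\
\hline
Near-feasibility of $\bar\lambda$ for the LP (Theorem~2) & Not needed\\
\hline
Neumann-series comparison of $\bar\lambda$ with $\lambda^{\bar\pi}$ (proof of Theorem~3) & One use of the Bellman equation, in Lemma~\ref{lem}(a)\\
\hline
\end{tabular}
\caption{The two proofs compared. Numbers in the left column refer to \citet{bai}.}\label{tab}
\end{table}

\section{Proofs for Section~\ref{sec:gap}}\label{app:gap}

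\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Let $\E_t$ denote expectation given the draws before round $t$.

\textbf{Sizes.} Since $\varphi\le1$, we have $B\le6H$ and $M\le16H$. Since $(1-\gamma)B=2+4/\varphi$, we have $|Z_t|\le1+4/\varphi+(1+\gamma)B\le2B\le M$. Hence $0\le M-Z_t\le32H$, and in particular $\ell_t\ge0$. Also $\lambda^t\le2\zeta^t$, so $\omega_t\le2$. With $\ell_t^2$ taken entrywise, it follows that
\[
\E_t\ip{\lambda^t}{\ell_t^2}\le(32H)^2\sum\nolimits_x\frac{\lambda^t(x)}{\zeta^t(x)}\le2048NH^2,
\qquad
\|h_t\|^2\le9I+16\le25I.
\]
Every $w\in\cW$ has $\|w\|^2\le16/\varphi^2+|\cS|B^2\le D^2$, where $D=8H\sqrt{|\cS|}$.

\textbf{Update of $\lambda$.} Use $\log y\le y-1$, and $\exp(-z)\le1-z+z^2/2$ for $z\ge0$. For each $x\in\cS\times\cA$,
\[
\log\frac{\lambda^{t+1}(x)}{\lambda^t(x)}=-\beta\ell_t(x)-\log\ip{\lambda^t}{\exp(-\beta\ell_t)}
\ge\beta\big(\ip{\lambda^t}{\ell_t}-\ell_t(x)\big)-\frac{\beta^2}2\ip{\lambda^t}{\ell_t^2}.
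\]
Summed over $t$, the left side is $\log(N\lambda^{T+1}(x))\le\log N$. Average over $x\sim\mu$, where $\mu\in\Lambda$ is a fixed maximizer of $F$, to get
\[
\sum\nolimits_t\ip{\lambda^t-\mu}{\ell_t}\le\frac{\log N}{\beta}+\frac\beta2\sum\nolimits_t\ip{\lambda^t}{\ell_t^2}.
\]
Now $\E_t\ell_t=M\one-(r+\sum_iu_i^tg^i+\gamma Pv^t-v^t)$ and $\ip{\lambda^t-\mu}{\one}=0$. By \eqref{L2},
\[
\E_t\ip{\lambda^t-\mu}{\ell_t}=\cL(\mu,w^t)-\cL(\lambda^t,w^t)\ge F^*-\cL(\lambda^t,w^t).
\]
Taking expectations therefore gives
\begin{equation}\label{primal}
TF^*-\E\sum\nolimits_t\cL(\lambda^t,w^t)\le\frac{\log N}\beta+1024\,\beta TNH^2=1025H\sqrt{TN\log N}.
\end{equation}

\textbf{Update of $w$.} Let $\xi_t=h_t-\E_th_t$. By \eqref{L1}, the vector $\E_th_t=\big((\ip{\lambda^t}{g^i}-\kappa)_i,\,b(\lambda^t)\big)$ is the gradient of the affine function $\cL(\lambda^t,\cdot)$. For every $w\in\cW$, the projection gives $\|w^{t+1}-w\|\le\|w^t-\alpha h_t-w\|$. Expanding the square, we get
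\begin{align*}
\cL(\lambda^t,w^t)-\cL(\lambda^t,w)&=\ip{h_t-\xi_t}{w^t-w}\\
&\le\frac{\|w^t-w\|^2-\|w^{t+1}-w\|^2}{2\alpha}+\frac\alpha2\|h_t\|^2-\ip{\xi_t}{w^t}+\ip{\xi_t}{w}.
\end{align*}
Sum over $t$, use that $\cL$ is affine in $\lambda$, and apply Cauchy--Schwarz to $\ip{\sum_t\xi_t}{w}$:
\[
\sum\nolimits_t\cL(\lambda^t,w^t)-T\cL(\bar\lambda,w)\le\frac{2D^2}\alpha+\frac{25}2\alpha IT-\sum\nolimits_t\ip{\xi_t}{w^t}+D\Big\|\sum\nolimits_t\xi_t\Big\|.
\]
The right side does not depend on $w$, so we may replace $\cL(\bar\lambda,w)$ by its minimum $F(\bar\lambda)$. The $\xi_t$ are martingale differences. Thus $\E\ip{\xi_t}{w^t}=0$ and $\E\|\sum_t\xi_t\|^2=\sum_t\E\|\xi_t\|^2\le\sum_t\E\|h_t\|^2\le25IT$. Hence
\begin{equation}\label{dual}
\E\sum\nolimits_t\cL(\lambda^t,w^t)-T\,\E F(\bar\lambda)\le\frac{2D^2}\alpha+\frac{25}2\alpha IT+5D\sqrt{IT}=(128+12.5+40)H\sqrt{TI|\cS|}.
\end{equation}

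Add \eqref{primal} and \eqref{dual} and divide by $T$. The theorem follows because $|\cS|\le N\log N/\log2$ and $1025+180.5/\sqrt{\log2}<1250$.
\end{proof}

\section{Proofs for Section~\ref{sec:viol}}\label{app:viol}

\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
(a) Write $\pi=\pi_\lambda$. If $d(\pi)=0$, let $u=0$. Otherwise let $u=(4/\varphi)e_j$, where $j$ minimizes $J_{g^j}(\pi)$. Put $f=r+\sum_iu_ig^i$ and $v=v_f^\pi$. Then $\|v\|_\infty\le(1+4/\varphi)/(1-\gamma)\le B$, so $w=(u,v)\in\cW$. At every state, $\lambda(s,\cdot)$ is a multiple of $\pi(\cdot|s)$, so the last term of \eqref{L2} vanishes by \eqref{bellman}. Therefore
\[
F(\lambda)\le\cL(\lambda,w)=J_f(\pi)-\kappa\sum\nolimits_iu_i=J_r(\pi)-\frac4\varphi\,d(\pi).
\]

(b) Write $d=d(\pi)$ and $\theta=d/(\varphi-\kappa+d)\in[0,1)$. Let $\nu=(1-\theta)\lambda^\pi+\theta\hat\lambda\in\Lambda$. By \eqref{occ} and Assumption~\ref{slater}, we have $b(\nu)=0$ and
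\[
\ip{\nu}{g^i}-\kappa\ge-(1-\theta)d+\theta(\varphi-\kappa)=0\qquad\forall i\in[I].
\]
So \eqref{L1} gives $\cL(\nu,w)\ge\ip{\nu}{r}$ for all $w\in\cW$. Since $0\le r\le1$,
\[
F^*\ge F(\nu)\ge\ip{\nu}{r}\ge(1-\theta)J_r(\pi)\ge J_r(\pi)-\theta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Take $\pi=\pi_\lambda$ in Lemma~\ref{lem}(b). Since $\varphi-\kappa\ge\varphi/2$,
\begin{equation}\label{self}
F^*\ge J_r(\pi_\lambda)-\frac2\varphi\,d(\pi_\lambda).
\end{equation}
Subtracting Lemma~\ref{lem}(a) gives $\Gap(\lambda)\ge(2/\varphi)\,d(\pi_\lambda)$.

Next take $\pi=\pi^*$. Feasibility gives $d(\pi^*)\le\kappa$, and $z/(\varphi-\kappa+z)$ increases with $z\ge0$, so $F^*\ge J_r(\pi^*)-\kappa/\varphi$. Lemma~\ref{lem}(a) gives $F(\lambda)\le J_r(\pi_\lambda)$. Subtracting proves the second claim.
\end{proof}

\noindent\textbf{Remark.} The bounds on $\bar\lambda$ itself in Theorem~2 of \citet{bai} are not needed here, but they can be recovered. By \eqref{L1}, $F(\lambda)=\ip{\lambda}{r}-Q$, where
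\[
Q=\frac4\varphi\max\big\{0,\ \kappa-\min\nolimits_i\ip{\lambda}{g^i}\big\}+B\|b(\lambda)\|_1,
\]
and the minimum of $\cL(\lambda,\cdot)$ over $\frac12\cW$ is $\ip{\lambda}{r}-Q/2$. With $2/\varphi$ in place of $4/\varphi$, the point $w$ in the proof of Lemma~\ref{lem}(a) lies in $\frac12\cW$. That proof and \eqref{self} then give $\ip{\lambda}{r}-Q/2\le F^*$, that is, $Q\le2\Gap(\lambda)$. Also $\ip{\lambda}{r}\ge F(\lambda)\ge J_r(\pi^*)-\kappa/\varphi-\Gap(\lambda)$. For $\kappa=2\varphi\eta\le\varphi/2$, Theorem~\ref{thm:gap} and $B\ge4H$ now yield
\[
\E\ip{\bar\lambda}{g^i}\ge\tfrac32\varphi\eta,\qquad\E\|b(\bar\lambda)\|_1\le\tfrac12(1-\gamma)\varphi\eta,\qquad J_r(\pi^*)-\E\ip{\bar\lambda}{r}\le3\eta.
\]
These imply their three bounds at $\eta=\epsilon$, which is the sample size used in their proof.

\section{Proofs for Section~\ref{sec:policy}}\label{app:policy}

\subsection{Proof of Theorem~\ref{thm:main}}

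\begin{proof}
The hypotheses say that $\eta\le\min\{1/4,\epsilon/3\}$ and $\kappa=2\varphi\eta$. In particular $\kappa\le\varphi/2$. Apply Theorem~\ref{thm:det} to $\bar\lambda$, take expectations, and use Theorem~\ref{thm:gap}:
\[
J_r(\pi^*)-\E[J_r(\bar\pi)]\le\frac\kappa\varphi+\eta=3\eta\le\epsilon,\qquad\E[d(\bar\pi)]\le\frac{\varphi\eta}2=\frac\kappa4.
\]
Since $\min_iJ_{g^i}(\bar\pi)\ge\kappa-d(\bar\pi)$, we get $\E[\min_iJ_{g^i}(\bar\pi)]\ge3\kappa/4$, and so $\E[J_{g^i}(\bar\pi)]\ge0$ for each $i$. Finally, $\bar\pi$ is infeasible only if $d(\bar\pi)>\kappa$. By Markov's inequality this has probability at most $1/4$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Here $\eta\le\epsilon$ and $\kappa=0$. Theorems~\ref{thm:gap} and~\ref{thm:det} give $J_r(\pi^*)-\E[J_r(\bar\pi)]\le\epsilon$ and $\E[\min_iJ_{g^i}(\bar\pi)]\ge-\E[d(\bar\pi)]\ge-\varphi\epsilon/2$.
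\end{proof}

\end{document}
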